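# The Price of Zero Delay: Online Compression With Distortion and Rate Guarantees Against Arbitrary Block Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that stream tokens, frames, or sensor readings must often describe each symbol as soon as it appears, while respecting a distortion budget. Regret guarantees for such devices refer to a restricted class of policies whose memory is bounded or periodically reset. We compare instead with arbitrary block codes, which see the entire sequence and have unbounded memory. We prove that zero delay costs only a constant factor. For every source and every $u\in(0,1)$, outage distortion $D$ is achievable with zero delay at entropy-coded rate at most $2(1-u)^{-2}R(uD)$, where $R(\cdot)$ is Shannon's rate–distortion function. Similar bounds hold for absolute and squared error in every dimension. For outage distortion at high rates, we find the worst-case price exactly. A distortion–rate curve $\Delta(r)$ degrades at worst to the convex envelope of $\Delta(r)-r\Delta'(r)$, and the optimal rate factor is $u^{-1}\ln\frac1{1-u}$. For individual sequences, the optimal factor is $1/(1-u)$ for deterministic codes under a hard distortion budget, and $e/(e-1)$ for randomized codes under a Lagrangian criterion.

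## I. Introduction

### A. Motivation

In prediction-aided compression, an encoder and a decoder share a predictor that is fed with past reconstructions. Online conformal methods control the fraction of symbols lost by such a system [1], [2], but they do not control the rate.

Naram, Durisi, Zecchin, and Simeone [3] recently obtained guarantees on both quantities. Their agent meets a hard distortion budget in each episode and has sublinear policy regret against finitely many threshold policies. It relies on resetting the predictor after a bounded number of rounds, since unbounded memory can force linear policy regret [4].

Resets discard the long context that makes a predictor useful. Moreover, the best threshold policy may itself be a poor compressor. A designer would therefore like to know how a zero-delay system compares with the best compressor of any kind. The obstacle is that a zero-delay encoder must decide whether to pay for a symbol before knowing how useful that symbol will be. This paper determines what that uncertainty can cost.

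### B. Related Work

*Causal source coding.* Neuhoff and Gilbert [5] found the optimal causal codes for memoryless sources. For sources with memory under squared error, the loss is known at high resolution [6]. It is also bounded by an additive constant per real coordinate [7], [8], with sharper bounds for Gaussian sources [9]. These bounds give no constant factor when the rate per coordinate is small. For outage distortion, lossless coding and Fano's inequality give an additive loss of at most $\ln2+D\ln|\mathcal X|$, which grows with the alphabet. A recent general result [10] achieves a logarithmic additive gap to the *causal* rate–distortion function, rather than to Shannon's. We are not aware of an earlier multiplicative bound covering all sources.

*Zero-delay coding of individual sequences.* Vanishing redundancy is achievable against scalar quantizers and against finite classes of limited-delay, finite-memory codes [11]–[13]. These results, like [3], restrict the memory of the comparator.

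*Online algorithms and information measures.* The constant $e/(e-1)$ and the exponential weighting that produces it come from ski rental [14]. Its submodular version [15] suggested the form of our high-rate result. Our analysis of hashed observations parallels the relations among information, filtering, and smoothing in Gaussian noise [16]. Charging each round to the information gained about a fixed target is an idea used in [17].

### C. Contributions

- We prove that zero delay costs a constant factor for every source, with no additive term, under outage, absolute, or squared error (Theorem 1).
- For outage distortion, we determine the worst high-rate zero-delay curve compatible with a given Shannon curve, and the optimal rate factor (Theorems 2 and 3).
- We give an explicit deterministic code that meets a hard outage budget on every sequence and has the optimal rate factor against any codebook (Theorem 4).
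- We determine the optimal Lagrangian competitive ratio of randomized codes, up to an additive constant per symbol (Theorem 5).

None of these theorems requires resets, stationarity, or mixing. Their constants do not depend on the alphabet or on the horizon.

## II. Problem Formulation

### A. Setting

Logarithms are natural. A source sequence $x=x_{1:T}$ takes values in a finite alphabet $\mathcal X$, and $d(x,y)=\sum_t d(x_t,y_t)$. Unless stated otherwise, $d(a,b)=\mathbf 1\{a\ne b\}$ is the *outage* (Hamming) distortion, with reconstructions in $\mathcal X$. When $\mathcal X\subset\mathbb R^k$, Theorem 1 also covers $\|a-b\|_1$ and $\|a-b\|_2^2$, with reconstructions in $\mathbb R^k$.

A *zero-delay code* may use common randomness $\Theta$ that is independent of the source. In round $t$, the encoder sends a message $M_t$ determined by $(x_{1:t},\Theta)$. The decoder outputs $\widehat X_t$, determined by $(M_{1:t},\Theta)$. The code is *deterministic* if $\Theta$ is constant. As in [3], its length is the self-information

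$$L=-\sum_{t=1}^T\ln q_t(M_t\mid M_{1:t-1},\Theta),\tag{1}$$

where each coding distribution $q_t$ has total mass at most one. For a known source, the best coding distributions give $\mathbb E L=H(M_{1:T}\mid\Theta)$, as in causal coding [5]. Sending a separate prefix-free codeword in each round adds at most one bit per symbol.

### B. Design Criteria

For a random source $X$ with an arbitrary law on $\mathcal X^T$, a code has rate $\rho=\mathbb EL/T$ and distortion $\delta=\mathbb E d(X,\widehat X)/T$. Let $R_{\rm zd}(D)$ be the infimum of $\rho$ subject to $\delta\le D$. Let $\Delta_{\rm zd}(r)$ be the infimum of $\delta$ subject to $\rho\le r$. The benchmarks are Shannon's functions

$$R(D)=\inf_{\mathbb E d(X,Y)\le TD}\frac{I(X;Y)}T,\qquad \Delta(r)=\inf_{I(X;Y)\le Tr}\frac{\mathbb E d(X,Y)}T,\tag{2}$$

where the finite-valued sequence $Y$ may depend on all of $X$. They bound the performance of every block code. All four functions are convex and nonincreasing. For outage distortion, the infima in (2) are attained.

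For individual sequences, the benchmark is either a codebook $\mathcal C\subseteq\mathcal X^T$ or a length function $\ell$ with $\sum_y e^{-\ell(y)}\le1$. In the latter case, for $\lambda>0$, we set

$$\mathrm{OPT}_\lambda(x)=\min_y\,[\ell(y)+\lambda d(x,y)].\tag{3}$$

### C. Examples

*1) Closed-loop threshold policies.* A deterministic zero-delay policy has at most $e^{Tr}$ message sequences of length at most $Tr$. The corresponding reconstructions form a codebook of rate at most $r$, however long the predictor's memory is.

*2) Run sources.* Let $\mathcal X=\{0,1,\dots,K\}$, where $0$ is a blank, and let $T=Jn$. Episode $j$ has $n$ rounds. It consists of $N_j$ copies of a symbol $S_j$, followed by blanks. The $S_j$ are uniform on $\{1,\dots,K\}$, the $N_j$ are distributed as a variable $N\in\{0,\dots,n\}$, and all are independent. A block code can describe only the long runs. A zero-delay code must lose symbols while it finds out which runs are long.

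## III. Zero-Delay Compression With Distortion and Rate Guarantees

### A. A Constant Factor for Every Source

Fix a reference $Y$ jointly distributed with $X$, and fix $u\in(0,1)$. In round $t$, condition on the past messages. Call a cell $C\subseteq\mathcal X$ of positive probability *bad* if

$$\mathbb E[d(X_t,Y_t)\mid X_t\in C]<u\min_a\mathbb E[d(X_t,a)\mid X_t\in C].\tag{4}$$

Starting from the single cell $\mathcal X$, split bad cells as specified in Lemma 1 until none remains. The encoder sends the cell containing $X_t$, and the decoder outputs the minimizer in (4). The code uses the joint law of $(X,Y)$ but never observes $Y$.

**Theorem 1.** *Let*

$$\kappa(u)=\begin{cases}\dfrac2{(1-u)^2},&\text{for outage or absolute error},\\[2mm]\dfrac{2}{1-u}\ln^2\dfrac4{1-u},&\text{for squared error}.\end{cases}$$

*For every finite-valued pair $(X,Y)$, there is a deterministic zero-delay code with*

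$$\mathbb EL\le\kappa(u)I(X;Y),\qquad \mathbb E d(X_t,\widehat X_t)\le\frac1u\,\mathbb E d(X_t,Y_t)\quad\text{for every }t.$$

*In particular, every source satisfies*

$$R(D)\le R_{\rm zd}(D)\le\kappa(u)\,R(uD).\tag{5}$$

*Proof:* See Appendix A.

The distortion guarantee holds round by round, and hence on every episode of any partition of the horizon. For outage distortion, each split removes one symbol from a cell. The code then consists of a prediction set and a single outage symbol, like the codes in [2], [3].

### B. The Exact Price at High Rates

A different code is optimal in the worst case when the rate is large. The encoder hashes each symbol using common randomness, but it does not send the hashes. It sends $X_t$ if the hashes up to time $t$ would have sufficed to guess $X_t$ correctly, and it declares an outage otherwise. Throughout, $c=4\ln2$, that is, four bits.

**Theorem 2.** *For every source, every $r_0\ge0$, and every $r>r_0+c$,*

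$$\Delta_{\rm zd}(r)\le\Delta(r)+r\,\frac{\Delta(r_0)-\Delta(r)}{r-r_0-c}.\tag{6}$$

*Moreover, for every $D>0$ and $u\in(0,1)$,*

$$R_{\rm zd}(D)\le\alpha(u)R(uD)+C_u\sqrt{1+R(uD)},\qquad \alpha(u)=\frac1u\ln\frac1{1-u},\tag{7}$$

*where $C_u$ depends only on $u$. No smaller factor can replace $\alpha(u)$, even with a remainder $o(R(uD))$.*

*Proof:* See Appendix B for the bounds and Section V for optimality.

Since $\alpha(u)\to\infty$ as $u\to1$, a slack in the distortion is necessary in (5). When four bits are negligible, (6) becomes

$$\Delta_{\rm zd}(r)\lesssim\Delta(r)-r\Delta'(r).$$

The right side is the height at which the tangent to Shannon's curve meets the distortion axis. After time sharing, this bound is attained.

**Theorem 3.** *Let $f:[0,\infty)\to[0,\infty)$ be convex and piecewise linear, with slopes in $\{0,-1,\dots,-n\}$ and $f(1)=0$. Let $f^\sharp$ be the largest convex function on $(0,\infty)$ that is at most $f(v)-vf'(v)$ wherever $f$ is differentiable. There is a law of $N$ for which the run source satisfies*

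$$n\Delta\Bigl(\frac{v\ln K}n\Bigr)\to f(v),\qquad n\Delta_{\rm zd}\Bigl(\frac{v\ln K}n\Bigr)\to f^\sharp(v)\tag{8}$$

*for every $v>0$ as $K\to\infty$, uniformly in the number of episodes.*

*Proof:* See Appendix C.

Up to a rescaling of the axes, these functions $f$ approximate every continuous, convex, nonincreasing curve that reaches zero. Thus the bound is tight for every shape of Shannon's curve.

### C. Individual Sequences

Fix $u,D\in(0,1)$ and a codebook with $|\mathcal C|\le e^{Tr}$. Call $x$ *covered* if $d(x,y)\le uDT$ for some $y\in\mathcal C$. Set

$$\mu=\frac{r+\ln4}{(1-u)D},\qquad A=e^{-\mu}.$$

Both terminals maintain a distribution $\pi_t$ on $\mathcal C$, initially uniform, and the predictor $p_t(a)=\pi_t\{y:y_t=a\}$. Starting from singletons, they repeatedly merge two cells of total $p_t$-mass at most $A$, following a fixed rule, until no merge is possible. The encoder sends the cell $C_t$ containing $x_t$, and the decoder outputs a fixed element of it. The coding distribution and the multiplicative update (cf. [18]) are

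$$q_t(C)=\frac{p_t(C)+A}4,\qquad \pi_{t+1}(y)=\pi_t(y)\,\frac{\mathbf 1\{y_t\in C_t\}+A}{p_t(C_t)+A}.\tag{9}$$

Once $\lfloor DT\rfloor$ nonsingleton cells have been sent, every further such cell is followed by the uniformly coded index of $x_t$ within it. This step plays the role of the zero-cost action in [3].

Symbols in the prediction set $\{a:p_t(a)>A\}$ are always conveyed exactly. The main difference from [2], [3] is that an outage reveals a cell containing the lost symbol, so the predictor keeps learning during outages.

**Theorem 4.** *This deterministic code makes at most $DT$ errors on every sequence. On every covered sequence,*

$$L\le\frac{T(r+\ln4)}{1-u}.\tag{10}$$

*Conversely, fix $0<\beta<1/(1-u)$ and any constant $c'$. There are an alphabet, a rate $r$, and, for all large $T$, a codebook with $|\mathcal C|\le e^{Tr}$ such that every deterministic zero-delay code making at most $DT$ errors on each covered sequence has $L>T(\beta r+c')$ on some covered sequence.*

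*Proof:* See Appendix D.

**Theorem 5.** *Fix $\ell$ and $\lambda>0$. There is a zero-delay code such that, for every $x$,*

$$\mathbb E[L+\lambda d(x,\widehat X)]\le(2+\sqrt3)\,\mathrm{OPT}_\lambda(x)+1.\tag{11}$$

*For every integer $m\ge1$, there is also a zero-delay code such that, for every $x$,*

$$\mathbb E[L+\lambda d(x,\widehat X)]\le\frac{\mathrm{OPT}_\lambda(x)}{1-(1+1/m)^{-m}}+(cm+1)T.\tag{12}$$

*The factor in (12) tends to $e/(e-1)$. No factor below $e/(e-1)$ is possible with an additive term $c'T$, where $c'$ is independent of the alphabet and of $\lambda$.*

*Proof:* See Appendix E for the bounds and Section V for optimality.

## IV. Applications

### A. Closed-Loop Predictors Without Resets

Consider $Q$ threshold policies as in [3], each feeding its own reconstructions to a predictor that is never reset. Apply Theorem 4 to the union of their codebooks from Section II-C. The resulting code always meets the outage budget $DT$. Whenever some policy, along its own trajectory, has length at most $Tr$ and at most $uDT$ errors, the code has

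$$L\le\frac{Tr+\ln Q+T\ln4}{1-u}.$$

The target rate $r$ must be fixed in advance. The guarantee applies to a single episode of any length, for which the regret bound in [3] is vacuous.

### B. Hard Budgets for Ergodic Sources

For a stationary ergodic source, the expected outage guarantees of Theorems 1 and 2 can be made hard. Take a code of horizon $n$, rate $\rho$, and distortion $\delta<D$. Cut a long horizon $T$ into segments of $(b+1)n$ rounds. In each segment, run the code $b$ times consecutively from an independent uniform offset in $\{0,\dots,n-1\}$, and send the other symbols uncoded.

Let $\chi(\cdot)$ be the expected number of errors of the code on a given input block. Given the source, the expected total number of errors is at most $n^{-1}\sum_t\chi(X_{t+1:t+n})$. By the ergodic theorem, this is $(\delta+o(1))T$. The segments are conditionally independent, so the total is at most $(\delta+D)T/2$ with probability tending to one.

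Finally, use one flag bit per segment to send it uncoded whenever the remaining budget is smaller than its length. This enforces the budget $DT$ surely, and it is needed with vanishing probability. The rate is at most $\rho+o(1)$ as $T\to\infty$ and then $b\to\infty$.

## V. A Worst-Case Example

This example proves the optimality claims in Theorems 2 and 5. For a run source, write

$$a_k=\Pr[N>k],\qquad b_k=\mathbb E\min(N,k).$$

Let $N$ be geometric with parameter $p$, truncated at $n$. Then $a_k=(1-p)^k$ for $k<n$, $a_n=0$, and $pb_k=1-(1-p)^k$. Thus $a_k+pb_k\ge1-(1-p)^n$ for all $k\le n$. By inequality (22) of Appendix C, every zero-delay code satisfies

$$\frac{n\rho+\ln(2n)}{\ln K}+pn\delta\ge1-(1-p)^n.\tag{13}$$

Now consider the block code that reproduces the episodes with $N_j>k$ and outputs blanks elsewhere. Per episode, it has expected length $a_k\ln K+\ln(n+1)$ and makes $b_k-ka_k$ errors on average.

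Put $a=\ln\frac1{1-u}$. Let $K\to\infty$ first, and then let $p\to0$ with $pk\to a$ and $pn\to\infty$. In this limit,

$$a_k\to1-u,\qquad p(b_k-ka_k)\to u-a(1-u).$$

Choose $D$ so that the block code has distortion $uD$. Then $nR(uD)/\ln K$ is asymptotically at most $1-u$. By (13), $nR_{\rm zd}(D)/\ln K$ is asymptotically at least

$$1-\frac{u-a(1-u)}u=\alpha(u)(1-u).$$

Hence $\alpha(u)$ is optimal. For example, doubling the distortion leaves a worst-case rate factor of $2\ln2\approx1.39$.

For Theorem 5, take $a=1$ and $\lambda=p\ln K$, and let $\ell$ be the length function of the block code. Per episode and in units of $\ln K$, the expectation of $\mathrm{OPT}_\lambda(X)$ is asymptotically at most $1-1/e$. By (13), every zero-delay code has Lagrangian cost asymptotically at least $1$. A term $c'T$ vanishes in these units, so the factor $e/(e-1)$ is necessary.

## VI. Conclusion

Against comparators with unlimited memory and lookahead, sublinear regret is impossible, but the loss is bounded by a universal factor. For outage distortion at high rates, we determined this loss exactly, both for known sources and for individual sequences.

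Several questions remain open. We do not know the best constants at low rates or under squared error, nor the best factor for randomized codes under a hard budget on individual sequences. Our codes also require posterior computations that need not be efficient, and Theorem 5 is nonconstructive.

## Appendix A: Proof of Theorem 1

We use two published inequalities.

- By [19], the binary relative entropy satisfies $\mathrm{KL}(q\|p)\ge g(p)(q-p)^2$, where $g(p)=\frac1{1-2p}\ln\frac{1-p}p$ and $g(1/2)=2$.
- Let $\tau$ be the largest absolute correlation between an indicator function of $U$ and an indicator function of $V$. By [20], the absolute correlation between any square-integrable functions of $U$ and of $V$ is at most $\tau(1+\ln(1/\tau))$.

**Lemma 1.** *Let $(U,V)$ be finite-valued, with $\mathbb E d(U,V)<u\min_a\mathbb E d(U,a)$. There is a binary function $B$ of $U$ with $0<H(B)\le\kappa(u)I(B;V)$.*

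*Proof:* Let $B$ and $B'$ be nonconstant binary functions of $U$ and $V$, respectively. Assume without loss of generality that $p=\Pr[B=1]\le1/2$. Then $g(p)$ is the average of $1/s$ over $[p,1-p]$. The quantity $H(B)/(p(1-p))$ is the sum of the averages of $1/s$ over $[p,1]$ and over $[1-p,1]$, so it is at most $2g(p)$. Therefore

$$I(B;V)\ge I(B;B')\ge g(p)\operatorname{Var}\bigl(\mathbb E[B\mid B']\bigr)\ge\tfrac12\operatorname{Corr}(B,B')^2H(B).\tag{14}$$

It remains to find $B$ and $B'$ with squared correlation at least $2/\kappa(u)$.

*Outage and absolute error.* On the finite set of values of $U$ and $V$, we can write $d(a,b)=\sum_S w_S|\mathbf 1_S(a)-\mathbf 1_S(b)|$ with $w_S\ge0$. For outage, the sets $S$ are singletons. For absolute error, they are coordinate half-spaces.

Let $U'$ be a copy of $U$ independent of $V$. The hypothesis gives $\mathbb E d(U,V)<u\,\mathbb E d(U',V)$. Hence, for some $S$, the indicators $B=\mathbf 1_S(U)$ and $B'=\mathbf 1_S(V)$, with means $p$ and $p'$, satisfy

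$$\Pr[B\ne B']<uw,\qquad w=p(1-p')+p'(1-p).$$

Since $\Pr[B\ne B']=w-2\operatorname{Cov}(B,B')$, we obtain

$$\operatorname{Cov}(B,B')>\frac{(1-u)w}2\ge(1-u)\sqrt{p(1-p)p'(1-p')}.$$

Both indicators are thus nonconstant, and their correlation exceeds $1-u$.

*Squared error.* Put $\varepsilon=1-u$. Some coordinate $i$ has $\mathbb E(U_i-V_i)^2<u\operatorname{Var}U_i$. The best affine predictor of $U_i$ from $V_i$ has error $(1-\operatorname{Corr}(U_i,V_i)^2)\operatorname{Var}U_i$. Hence $\operatorname{Corr}(U_i,V_i)^2>\varepsilon$, and

$$\sqrt\varepsilon\le\tau(1+\ln(1/\tau))\le2\sqrt{\tau/e}.$$

The outer inequality gives $1+\ln(1/\tau)\le\ln(4/\varepsilon)$. The first inequality then gives $\tau^2\ge\varepsilon/\ln^2(4/\varepsilon)$. The value $\tau$ is attained because the variables are finite-valued. ∎

Fix a round $t$ and condition on a message history of positive probability. Split a bad cell $C$ by applying Lemma 1 to $(X_t,Y_t)$ given $X_t\in C$. By the chain rule, the split increases the entropy of the cell index by $\Pr[C]H(B\mid C)$. It increases the mutual information between the index and $Y_t$ by $\Pr[C]I(B;Y_t\mid C)$.

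The procedure stops because $\mathcal X$ is finite. Summing over splits and averaging over histories gives

$$H(M_t\mid M_{1:t-1})\le\kappa(u)I(M_t;Y_t\mid M_{1:t-1})\le\kappa(u)I(M_t;Y\mid M_{1:t-1}).$$

The messages are functions of $X$, so summing over $t$ yields $H(M_{1:T})\le\kappa(u)I(X;Y)$. No final cell satisfies (4). Averaging the reverse inequality over cells and histories proves the distortion bound. Finally, the first inequality in (5) follows from $\mathbb EL\ge H(M_{1:T}\mid\Theta)\ge I(X;\widehat X)$. ∎

## Appendix B: Proof of Theorem 2

Let $\Phi=(\phi_1,\dots,\phi_T)$ consist of independent, uniformly random maps $\mathcal X\to\{1,\dots,B\}$, independent of $X$. Write $Z=\Phi(X)$, where $Z_t=\phi_t(X_t)$. The key observation is that two sequences with the same hashes reveal $\ln B$ nats about $\Phi$ for each position at which they differ.

**Lemma 2.** *Let $W$ be a function of $(X,\Phi)$, and let $Y$ be a conditionally independent copy of $X$ given $(Z,\Phi,W)$. Then*

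$$I(X;Y\mid W)+(\ln B)\,\mathbb E d(X,Y)\le H(Z\mid\Phi,W)+2H(W\mid X).\tag{15}$$

*Proof:* Almost surely, $\Phi(X)=\Phi(Y)$. For fixed $x$ and $y$, the fraction of values of $\Phi$ with $\Phi(x)=\Phi(y)$ is $B^{-d(x,y)}$. Since $\Phi$ is uniform,

$$(\ln B)\,\mathbb E d(X,Y)\le I(\Phi;X,Y,W)=I(\Phi;X,W)+I(\Phi;Y\mid X,W).$$

Expanding $I(X,\Phi;Y\mid W)$ in two orders gives

$$I(X;Y\mid W)+I(\Phi;Y\mid X,W)=I(\Phi;Y\mid W)+I(X;Y\mid\Phi,W).$$

The last term is at most $H(Z\mid\Phi,W)$ by conditional independence. The triples $(Y,\Phi,W)$ and $(X,\Phi,W)$ have the same law, so $I(\Phi;Y\mid W)\le I(\Phi;X,W)$. Finally, $I(\Phi;X,W)=I(\Phi;W\mid X)\le H(W\mid X)$. Adding the two displays proves (15). ∎

Define $F(\mu)=\min_{r\ge0}[r+\mu\Delta(r)]$.

**Lemma 3.** *For every $\mu>0$, there are a zero-delay code with rate $\rho$ and distortion $\delta$, and a number $s\ge\rho$, such that*

$$\mu\delta\le F(\mu)+\ln2,\qquad s+\mu\Delta(s)\le F(\mu)+c.\tag{16}$$

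*Proof:* Take $B=\lceil e^\mu\rceil$, so that $\ln(B-1)\le\mu\le\ln B$, and let $\Theta=\Phi$. Let $G_t$ be the most likely value of $X_t$ given $(Z_{1:t},\phi_{1:t})$. The message $W_t$ equals $X_t$ if $G_t=X_t$, and it is an outage symbol otherwise. The decoder outputs $W_t$, or an arbitrary symbol after an outage. This code has zero delay, and $T\rho=H(W\mid\Phi)$.

*Entropy of the hashes.* Let $Y^\circ$ attain $F(\mu)$, with $(X,Y^\circ)$ independent of $\Phi$. Data processing and Fano's inequality for the estimate $\phi_t(Y_t^\circ)$ of $Z_t$ give

$$H(Z\mid\Phi)\le I(X;Y^\circ)+\sum_t\bigl(\ln2+\mu\Pr[X_t\ne Y_t^\circ]\bigr)\le T(F(\mu)+\ln2).\tag{17}$$

*Distortion.* Condition on $(Z_{1:t-1},\phi_{1:t-1})$, and apply Lemma 2 to the single symbol $X_t$ with constant side information. A posterior sample errs at least as often as the posterior mode, so

$$\mu\Pr[G_t\ne X_t]\le H(Z_t\mid Z_{1:t-1},\phi_{1:t}).$$

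The right sides sum to $H(Z\mid\Phi)$. With (17), this proves the first claim.

*Rate.* The outage pattern has entropy at most $T\ln2$. It determines $W$ together with either $X$ or $(Z,\Phi)$. Hence both $H(W\mid X)$ and $H(W\mid Z,\Phi)$ are at most $T\ln2$. In particular,

$$H(W\mid\Phi)+H(Z\mid\Phi,W)\le H(Z\mid\Phi)+T\ln2.$$

Take $Y$ as in Lemma 2, and define $Ts=H(W\mid\Phi)+I(X;Y\mid W)$, so that $s\ge\rho$. The last display, (15), and (17) give

$$Ts+\mu\,\mathbb E d(X,Y)\le T(F(\mu)+4\ln2).$$

Since $I(X;W)\le I(X;W\mid\Phi)\le H(W\mid\Phi)$, we have $I(X;Y)\le Ts$. Thus $\mathbb E d(X,Y)\ge T\Delta(s)$, which proves the second claim. ∎

*Proof of (6).* Suppose first that $\Delta(r_0)=\Delta(r)$. Convexity and $\Delta(\ln|\mathcal X|)=0$ imply $\Delta(r_0)=0$. Then $H(X)\le Tr_0$, and lossless coding suffices.

Otherwise, apply Lemma 3 with

$$\mu=\frac{r-r_0-c}{\Delta(r_0)-\Delta(r)}.$$

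The convex function $\psi(z)=z+\mu\Delta(z)$ satisfies $\psi(r)=\psi(r_0)+c$, so it is strictly increasing on $[r,\infty)$. By (16), $\psi(s)\le F(\mu)+c\le\psi(r)$, and hence $\rho\le s\le r$. Also, $\delta\le\psi(r)/\mu$, which is the right side of (6). ∎

**Lemma 4.** *Let $V(\lambda)$ be the infimum of $\rho+\lambda\delta$ over zero-delay codes. For all $\lambda,\sigma>0$, $r\ge0$, and integers $m\ge1$,*

$$V(\lambda)\le\frac{m\sigma r+\lambda\Delta(r)}{1-(1+\sigma)^{-m}}+m(c+\sigma\ln2).\tag{18}$$

*Proof:* Put $\gamma_i=\min_{z\ge0}[i\sigma z+\lambda\Delta(z)]$, so that $\gamma_0=0$. For $1\le i\le m$, Lemma 3 with $\mu=\lambda/(i\sigma)$ gives

$$\lambda\delta_i\le\gamma_i+i\sigma\ln2,\qquad i\sigma s_i+\lambda\Delta(s_i)\le\gamma_i+i\sigma c.$$

Since $\gamma_{i-1}\le(i-1)\sigma s_i+\lambda\Delta(s_i)$, it follows that $\rho_i\le s_i\le(\gamma_i-\gamma_{i-1})/\sigma+ic$. With $V'=V(\lambda)-m(c+\sigma\ln2)$, we obtain

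$$V'\le\frac{\gamma_i-\gamma_{i-1}}\sigma+\gamma_i.$$

Equivalently, $(1+\sigma)(V'-\gamma_i)\le V'-\gamma_{i-1}$. Iterating gives $V'(1-(1+\sigma)^{-m})\le\gamma_m\le m\sigma r+\lambda\Delta(r)$. ∎

*Proof of (7).* Let $-\lambda\le0$ be a subgradient of $R_{\rm zd}$ at $D$. If $\lambda=0$, then $D$ minimizes $R_{\rm zd}$, so $R_{\rm zd}(D)=0$. Otherwise, $R_{\rm zd}(D)+\lambda D\le V(\lambda)$. Apply (18) with $r=R(uD)$ and $\sigma=(1-u)^{-1/m}-1$. The denominator equals $u$, and $\Delta(r)\le uD$. The terms $\lambda D$ cancel, leaving

$$R_{\rm zd}(D)\le\frac{m\sigma}u\,r+cm+m\sigma\ln2.\tag{19}$$

Since $m\sigma=\ln\frac1{1-u}+O_u(1/m)$, the choice $m=\lceil\sqrt{1+r}\,\rceil$ proves (7). ∎

## Appendix C: Proof of Theorem 3

Let $N_j=-f'(U_j)$, with the $U_j$ independent and uniform on $[0,1]$. Then $N_j$ is nonincreasing in $U_j$, and $f(v)=\mathbb E[N_j\mathbf 1\{U_j>v\}]$.

For any reconstruction $Y$ generated from $X$, let $v_j$ be the probability that $S_j$ appears in episode $j$ of $Y$. Conditioning on whether this happens gives $H(S_j\mid Y)\le\ln2+v_j\ln n+(1-v_j)\ln K$. Since the $S_j$ are independent,

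$$I(X;Y)\ge\sum_j I(S_j;Y)\ge\sum_j\bigl(v_j\ln K-\ln(2n)\bigr).\tag{20}$$

*Shannon's curve.* If $S_j$ does not appear, episode $j$ has at least $N_j$ errors. The least possible expectation of $N_j$ on an event of probability $1-v_j$ is $f(v_j)$. By (20) and Jensen's inequality,

$$n\Delta\Bigl(\frac{v\ln K}n\Bigr)\ge f\Bigl(v+\frac{\ln(2n)}{\ln K}\Bigr).$$

Conversely, fix $v'<v$. Reproduce episode $j$ exactly if $U_j\le v'$, and output blanks otherwise. Per episode, this reconstruction has entropy at most $v'\ln K+\ln(n+1)$ and makes $f(v')$ errors on average. Letting $K\to\infty$ and then $v'\uparrow v$ proves the first limit in (8).

*Zero-delay upper bound.* Let $f$ be differentiable at $v$, and take $v_0<v$ in the same linear piece. Apply (6) with $r=v\ln K/n$ and $r_0=v_0\ln K/n$. The first limit shows that

$$\limsup_{K\to\infty}\,\sup_J\, n\Delta_{\rm zd}(v\ln K/n)\le f(v)-vf'(v).$$

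The left side is convex in $v$, so it is at most $f^\sharp(v)$ everywhere.

*Zero-delay lower bound.* Fix a code, and suppose hypothetically that $S_j$ fills all of episode $j$. Let $k_j$ be the number of rounds of that episode before the decoder first outputs $S_j$, with $k_j=n$ if it never does. This number depends only on $\Theta$, $S_j$, and earlier episodes. It is therefore independent of $N_j$.

By causality, the actual episode has at least $\min(N_j,k_j)$ errors, and $S_j$ appears whenever $N_j>k_j$. With $a_k$ and $b_k$ as in Section V, the expected number of errors is thus at least $\mathbb E b_{k_j}$, and $v_j\ge\mathbb E a_{k_j}$. Suppose that $\xi$ and $\zeta\ge0$ satisfy

$$b_k\ge\xi-\zeta a_k\qquad(0\le k\le n).\tag{21}$$

Averaging over episodes, and using (20) with $I(X;\widehat X)\le T\rho$, gives

$$n\delta\ge\xi-\zeta\,\frac{n\rho+\ln(2n)}{\ln K}.\tag{22}$$

Now let $z\mapsto\xi-\zeta z$ be a supporting line of $f^\sharp$ at $v$. We have $\zeta\ge0$ because $f^\sharp$ is convex, nonnegative, and zero on $(1,\infty)$. Immediately to the right of $a_k$, we have $-f'\le k$. Hence

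$$\xi-\zeta a_k\le\lim_{z\downarrow a_k}[f(z)-zf'(z)]\le\mathbb E[N\mathbf 1\{N\le k\}]+ka_k=b_k.$$

Thus (21) holds, and (22) gives $n\Delta_{\rm zd}(v\ln K/n)\ge f^\sharp(v)-\zeta\ln(2n)/\ln K$. None of the error terms depends on $J$. ∎

## Appendix D: Proof of Theorem 4

*Achievability.* When merging stops, at most one cell has mass at most $A/2$. There are therefore at most $2/A+1\le3/A$ cells, so $q_t$ has total mass at most one. Errors occur only at the first $\lfloor DT\rfloor$ nonsingleton cells. This proves the hard distortion guarantee.

Let $x$ be covered by $y\in\mathcal C$. Since $x_t\in C_t$ and $\pi_{T+1}(y)\le1$, iterating (9) gives

$$\prod_t\bigl(p_t(C_t)+A\bigr)\ge e^{-Tr}A^{d(x,y)}.$$

The cell indices therefore have total length at most

$$T(r+\ln4)+\mu uDT=\mu DT=\frac{T(r+\ln4)}{1-u}.$$

A nonsingleton cell has mass at most $A$, so its index has length greater than $\mu$. Fewer than $DT$ such cells are sent. No index within a cell is ever appended, and (10) follows.

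*Converse.* Choose $\beta'$ with $\max(1,\beta)<\beta'<1/(1-u)$. For $\eta>0$, set $m=\lfloor\eta T\rfloor$ and $P=\lfloor\beta'm\rfloor$. Since $1-1/\beta'<u$, we can fix $\eta$ so small that, for all large $T$,

$$DT+P\le T,\qquad(1-m/P)(DT+P)\le uDT.\tag{23}$$

Let $\mathcal X=\{0,\dots,K\}$. Let $\mathcal C$ contain the sequences that are blank outside at most $m$ disjoint intervals, and constant on each of those intervals. Each position is outside the intervals, starts one, or continues one. Hence $|\mathcal C|\le3^TK^m$, and we take $r=\eta\ln K+\ln3$.

For $(s_1,\dots,s_P)\in\{1,\dots,K\}^P$, build a sequence as follows. Repeat $s_1$ until the decoder outputs it, then repeat $s_2$ until the decoder outputs it, and so on. After the $P$th success, append blanks.

We show by induction that every prefix of this construction, padded with blanks, is covered. This holds for the empty prefix. Suppose that it holds after $t-1$ rounds and that fewer than $P$ successes have occurred. By causality and the distortion guarantee, these rounds contain at most $DT$ errors. Thus $t\le DT+P\le T$. The prefix of length $t$ consists of at most $P$ runs. Keeping the $m$ longest leaves at most $(1-m/P)t\le uDT$ errors, by (23).

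The construction therefore reaches $P$ successes and produces a covered sequence. The messages and the set of success times determine $(s_1,\dots,s_P)$, so at least $K^P2^{-T}$ distinct message sequences occur. Their values $e^{-L}$ sum to at most one. Hence some covered sequence has

$$L\ge P\ln K-T\ln2=T\bigl(\beta'\eta\ln K-\ln2-o(1)\bigr).$$

For a sufficiently large fixed $K$, this exceeds $T(\beta r+c')$ for all large $T$. ∎

## Appendix E: Proof of Theorem 5

Let $X$ have a law $P$ of full support, and let $Y$ attain the minimum in (3) at $X$. Then $I(X;Y)\le H(Y)\le\mathbb E\ell(Y)$. Apply Theorem 1 with $u=2-\sqrt3$, for which $\kappa(u)=1/u=2+\sqrt3$. Alternatively, apply Lemma 4 with $\sigma=1/m$ and $r=\mathbb E\ell(Y)/T$. These give

$$\inf_{\text{codes}}\mathbb E_P[L+\lambda d(X,\widehat X)]\le\mathbb E_P\,h(X)\tag{24}$$

for, respectively,

$$h=(2+\sqrt3)\,\mathrm{OPT}_\lambda\qquad\text{and}\qquad h=\frac{\mathrm{OPT}_\lambda}{1-(1+1/m)^{-m}}+(cm+\ln2)T.$$

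Because $P$ has full support, the infimum may be restricted to codes with finite expected cost on every sequence. Inequality (24) then extends to every $P$. Indeed, apply it to the mixture of $P$ with weight $1-\eta$ and the uniform law with weight $\eta$, use the nonnegativity of costs, and let $\eta\to0$.

The vectors of expected costs of such codes form a convex subset of $\mathbb R^{\mathcal X^T}$, since common randomness can select between codes. The minimax theorem and (24) yield

$$\inf_{\text{codes}}\max_x\bigl(\mathbb E[L+\lambda d(x,\widehat X)]-h(x)\bigr)\le0.$$

The right sides of (11) and (12) exceed the respective functions $h$ by positive constants. Codes satisfying them therefore exist. ∎

## References

[1] U. K. Ganesan, G. Durisi, M. Zecchin, P. Popovski, and O. Simeone, "Online conformal compression for zero-delay communication with distortion guarantees," in *Proc. IEEE ISIT*, 2025.

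[2] M. Zecchin, U. K. Ganesan, G. Durisi, P. Popovski, and O. Simeone, "Prediction-powered communication with distortion guarantees," *IEEE J. Sel. Areas Inf. Theory*, vol. 7, 2026.

[3] J. Naram, G. Durisi, M. Zecchin, and O. Simeone, "Conformal sequential decision making with cost and sublinear policy regret guarantees," arXiv preprint, Oct. 2026.

[4] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *Proc. ICML*, 2012.

[5] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, no. 5, 1982.

[6] T. Linder and R. Zamir, "Causal coding of stationary sources and individual sequences with high resolution," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, 2006.

[7] J. Ziv, "On universal quantization," *IEEE Trans. Inf. Theory*, vol. 31, no. 3, 1985.

[8] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, 1992.

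[9] M. S. Derpich and J. Østergaard, "Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, 2012.

[10] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[11] T. Linder and G. Lugosi, "A zero-delay sequential scheme for lossy coding of individual sequences," *IEEE Trans. Inf. Theory*, vol. 47, no. 6, 2001.

[12] T. Weissman and N. Merhav, "On limited-delay lossy coding and filtering of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, 2002.

[13] A. György and G. Neu, "Near-optimal rates for limited-delay universal lossy source coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[14] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, vol. 11, 1994.

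[15] Y. Wang and S. C.-W. Wong, "Matroid online bipartite matching and vertex cover," in *Proc. ACM EC*, 2016.

[16] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[17] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

[18] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, vol. 108, no. 2, 1994.

[19] E. Ordentlich and M. J. Weinberger, "A distribution dependent refinement of Pinsker's inequality," *IEEE Trans. Inf. Theory*, vol. 51, no. 5, 2005.

[20] R. Peyre, "Sharp equivalence between ρ- and τ-mixing coefficients," *Studia Math.*, vol. 216, no. 3, 2013.
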